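# Local Bandwidth Selection from Many Independent Sources with Unknown Error Laws

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gerard and Schucany estimate the optimal local bandwidth for combining local linear fits from two sources. When $m''$ is Lipschitz of order $\gamma$, their bound on the relative error is at best $n^{-\gamma/(5+2\gamma)}$. We allow any number $S$ of sources, each with its own unknown error law. The sources have comparable sizes $n$, regular fixed designs, variances bounded below and bounded fourth moments, and $\gamma$ is known. We give a selector whose rate is never slower than theirs and is governed by quantile spacings of the errors. For log-concave errors the rate is locally minimax, without logarithmic factors, provided the designs coincide or the rate is above the floor $n^{-\gamma}$. For uniform or exponential errors and $\gamma=1$ it is $\max\{(Sn)^{-1/4},(Sn^2)^{-1/7},n^{-1}\}$. The middle term is absent when the laws are known. The selector is defined by an exhaustive search.

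**Key Words:** adaptive bandwidth, incidental parameters, local linear, log-concave, minimax rate

## 1. Introduction

Suppose that $S$ laboratories measure the same smooth curve, so that

$$y_{ij}=m(x_{ij})+\varepsilon_{ij},\qquad i=1,\dots,S,\quad j=1,\dots,n_i. \tag{1.1}$$

For $S=2$, Gerard and Schucany (Technical Report 275, hereafter GS) combine the local linear fits at a point $t$ with a common bandwidth $h_E$. Their main result, Theorem 3, concerns a selector adapted from Schucany (1995). With trial bandwidths of order $n^{-\rho}$ it satisfies

$$\hat h_E/h_E=1+O_p\big(n^{-(1-5\rho)/2}\big)+O\big(n^{-\rho\gamma}\big).$$

The best $\rho$ gives $n^{-\gamma/(5+2\gamma)}$, the optimal rate for $m''(t)$ under normal errors (Stone, 1980). For other local plug-in rules see Müller and Stadtmüller (1987) and Hall (1993).

Other error laws can be much more informative. Hall and Van Keilegom (2009) and Jirak, Meister and Reiss (2014) obtain faster regression rates when the errors have a sharp endpoint. Chichignoud and Lederer (2014) and Young, Shah and Samworth (2026) adapt a local fitting criterion to the error law. In location estimation, Compton and Valiant (2025) nearly attain the known-law rate for centered mixtures of symmetric log-concave laws. Wang and Gao (2026) describe that rate by dyadic quantile gaps for symmetric log-concave laws and attain it adaptively. Compton and Schramm (2026) treat linear regression. In these location problems, ignorance of the law costs little or nothing.

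With many sources there is a separate unknown law for every $n$ observations. This is an incidental parameter problem in the sense of Neyman and Scott (1948); see Guerre and Wang (2026) for recent work on aggregation with estimated weights. We know of no published determination of the attainable rate when the incidental parameters are whole error laws.

This paper extends Theorem 3 of GS to arbitrary $S$ and replaces its rate by one that depends on the error laws. For log-concave laws we prove a matching lower bound, under the proviso on designs stated in the abstract. Each such source contributes the information it would have if its law were known, with its tails beyond probability $1/n$ removed. With many sources, removing these tails can change the exponent of the rate.

Section 2 defines the rate. Section 3 gives the selector and the theorems, and Section 4 gives examples. Proofs are in the Appendix.

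## 2. Methodology

### 2.1 Background

As in GS, $x_{ij}=F_i^{-1}(j/(n_i+1))$, where $F_i$ has a known density $f_i$ on $[0,1]$. All errors are independent. Those of source $i$ have an unknown law $P_i$ with mean zero and variance $\sigma_i^2$. Put $n=\min_i n_i$ and $N=\sum_i n_i$. We assume throughout that, for a fixed $\kappa\ge1$,

$$n_i\le\kappa n,\qquad 1/\kappa\le f_i\le\kappa,\qquad \sigma_i^2\ge1/\kappa,\qquad E\varepsilon_{ij}^4\le\kappa. \tag{2.1}$$

Limits are taken as $n\to\infty$. The number $S$, the designs and the laws may depend on $n$ in any way.

Fix $t\in(0,1)$ and a known $\gamma\in(0,1]$, and write $s=2+\gamma$. Let $\|m\|_s$ be the maximum of the supremum norms of $m,m',m''$ and the order-$\gamma$ Lipschitz constant of $m''$. Let $\mathcal M_L$ be the class of curves with $\|m\|_s\le L$ and $|m''(t)|\ge1/L$.

For a kernel $K$, put $k_2=\int u^2K(u)\,du$ and $Q=\int K^2$. The target is

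$$h_E=\left[\frac{Q}{(k_2m''(t))^2\,W}\right]^{1/5},\qquad W=\sum_{i=1}^S\frac{n_if_i(t)}{\sigma_i^2}. \tag{2.2}$$

For $S=2$ this is equation (2.8) of GS.

Unless otherwise stated, constants $c,C>0$ depend only on $\gamma,\kappa,L$. All $O_p$ statements are uniform over $m\in\mathcal M_L$, over $S$, and over the designs and laws concerned. The squared Hellinger distance is $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

### 2.2 The Information in a Collection of Sources

Let $q_i$ be the quantile function of $P_i$. Define the spacings

$$\Delta_i^-(\tau)=q_i(8\tau)-q_i(\tau),\qquad \Delta_i^+(\tau)=q_i(1-\tau)-q_i(1-8\tau).$$

For a shift $u>0$ and a trimming level $\tau_0$, put

$$J_i(u;\tau_0)=\sum_{\pm}\int_{\tau_0}^{1/16}\min\Big\{1,\frac{u^2}{\Delta_i^\pm(\tau)^2}\Big\}\,d\tau,\qquad J=\sum_{i=1}^SJ_i. \tag{2.3}$$

The integrand is 1 when the spacing is zero. The use of quantile gaps to measure Hellinger information appears in Wang and Gao (2026). Here the trimming accounts for the number of unknown laws.

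Define

$$g(\tau_0)=\min\{g\ge1/n:\ ng\,J(g^s;\tau_0)\ge1\},$$

and set $g_n=g(1/n)$ and $\bar g_n=g(n^{-1}\log^2n)$.

By Chebyshev's inequality the spacings are at most $C$ for $1/32\le\tau\le1/16$. Hence $J(u;\tau_0)\ge cSu^2$ when $u\le1$ and $\tau_0\le1/32$. For large $n$ it follows that

$$g_n\le\bar g_n\le C\max\{N^{-1/(5+2\gamma)},\,n^{-1}\}. \tag{2.4}$$

## 3. Bandwidth Selection

### 3.1 Estimation of the Curvature

Good scores for a source must be learned from accurate residuals, but accurate residuals require a good estimate of $m$. To avoid this circle, we build scores from every curve in a finite net. We then compare the resulting fits over many windows of $[0,1]$.

If $S>n^6$, only the first $n^6$ sources are used in this subsection. Split each source into parts 0, 1 and 2 according to $j$ modulo 3. Keep $n'=\lfloor n/3\rfloor$ observations of part 0 from each source. Steps 1 to 4 are carried out for each integer $\ell\ge4$, with $\alpha=2^{-\ell}$.

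**Step 1: windows.** For an integer $B$, divide $[0,1]$ into $B$ equal windows, and each window into 200 equal cells. Let $k=k(B)$ be the smallest number of observations in a cell, over all cells, all sources, and parts 1 and 2. Keep exactly $k$ in each case. Counting design points gives

$$k\ge\frac{n}{1200\kappa B}\qquad\text{if }B\le\frac{n}{1200\kappa}. \tag{3.1}$$

Call $B$ admissible if $k\ge1$ and $\alpha^2B\ge2\log n$.

**Step 2: scores.** By the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner, 1996, Theorem 2.7.1), there is $C_0=C_0(s)\ge1$ with the following property. For every $w>0$, the ball $\{\|m\|_s\le\ell\}$ has a $w$-net in supremum norm with at most $\exp\{C_0(\ell/w)^{1/s}\}$ elements. Fix such a net for

$$w=\ell\,(C_0/\alpha^2)^sB^{-s}.$$

It has at most $e^{\alpha^2B}$ elements.

Take $\tilde m$ in the net and a power of two $r_0\in[16,n'/4]$. Let $e_{(1)}\le\dots\le e_{(n')}$ be the residuals from $\tilde m$ in part 0 of source $i$. For each power of two $r\in[r_0,n'/4]$, put

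$$a_r=\frac{w}{e_{(2r)}-e_{(r)}+4w}.$$

The *lower ramp* of rank $r$ is the continuous function that equals $-a_r$ to the left of $e_{(r)}-2w$, equals 0 to the right of $e_{(2r)}+2w$, and is linear in between. Its slope there is $a_r^2/w$. The *upper ramp* is built in the same way from the $r$th and $2r$th largest residuals, and rises from 0 to its own $a_r$. Let $\psi_i$ be the sum of all these ramps.

For an array $e=(e_{ij})$ with $k$ entries from each source, put

$$T(e)=\inf\Big\{u:\ \sum_{i,j}\psi_i(e_{ij}-u)\le\vartheta\Big\}. \tag{3.2}$$

Here $\vartheta$ is any integer strictly between the extreme values of the sum. The statistic $T$ is nondecreasing in every entry, and adding a constant to all entries adds that constant to $T$. A *candidate* is a choice of $(B,\tilde m,r_0,\vartheta)$ with $B$ admissible.

**Step 3: fits.** Fix a candidate, a window, and part 1 or 2. For a quadratic $\Pi$, let $T_b(\Pi)$ be $T$ evaluated at the residuals $y_{ij}-\Pi(x_{ij})$ of cell $b$. Let $\hat\Pi$ be a measurably chosen minimizer of $\max_b|T_b(\Pi)|$. Call the minimum $R$ the misfit.

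**Step 4: selection.** Let $\hat R$ be the smallest number exceeded by at most $2\alpha B$ of the $B$ misfits from part 1. Choose the candidate minimizing

$$\omega=32B^2\big(8\hat R+14\ell B^{-s}\big).$$

With that candidate, compute $\hat\Pi$ from part 2 in a window containing $t$. Set $I_\ell=[\hat\Pi''-\omega,\hat\Pi''+\omega]$. If there is no candidate, set $I_\ell=\mathbb R$. For given $n$, this happens for all large $\ell$.

Finally, following the intersection idea of Lepski (1990), take the smallest $\ell$ for which $\bigcap_{\ell'\ge\ell}I_{\ell'}$ is nonempty. Let $\hat\theta$ be the point of this intersection nearest zero. The construction does not use $L$, $\kappa$ or the error laws.

**Theorem 1**

*Assume (1.1) and (2.1).*

*i) If $\|m\|_s\le\ell$, then $\Pr\{m''(t)\in I_\ell\}\ge1-9\cdot2^{-\ell}$.*

*ii) For arbitrary error laws, $\hat\theta=m''(t)+O_p(\bar g_n^{\,\gamma})$.*

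*iii) If every $P_i$ has a log-concave density, then $\hat\theta=m''(t)+O_p(g_n^\gamma)$.*

### 3.2 Estimation of the Common Bandwidth

Let $\bar v_i$ be the average of $(y_{i,2j}-y_{i,2j-1})^2/2$ over $j\le n_i/2$, and put $\hat\sigma_i^2=\max(\bar v_i,1/n)$. Define $\tilde h$ by substituting $\hat\theta$ and all $S$ estimates $\hat\sigma_i^2$ in (2.2). If $\hat\theta=0$, put $\tilde h=1$.

**Theorem 2**

*Assume (1.1), (2.1) and $m\in\mathcal M_L$, with any number of sources.*

*i) For arbitrary error laws,*
$$\tilde h=h_E\big[1+O_p(\bar g_n^{\,\gamma}+N^{-1/2})\big].$$
*In particular, the relative error is $O_p(N^{-\gamma/(5+2\gamma)}+n^{-\gamma})$.*

*ii) If every $P_i$ has a log-concave density, then*
$$\tilde h=h_E\big[1+O_p(g_n^\gamma)\big].$$

For $S=2$, part i) contains the best rate in Theorem 3 of GS. They assume that root-$n$ variance estimates are available instead of assuming fourth moments. The same can be done here for fixed $S$ and fixed laws, since the proof of Theorem 1 uses only bounds on the variances.

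### 3.3 A Matching Lower Bound

Fix log-concave laws $P_1,\dots,P_S$ satisfying (2.1), and compute $g_n$ from them. Let $\mathcal N$ consist of all lists $(P_1',\dots,P_S')$ of mean-zero log-concave laws that satisfy (2.1) with $2\kappa$ and have $H^2(P_i,P_i')\le5/n$ for every $i$.

**Theorem 3**

*Let $L\ge2$. Suppose that, for each $n$, either $g_n>1/n$ or all sources have the same design points.*

*i) There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat h}\ \sup_{\mathcal M_L\times\mathcal N}\Pr\big\{|\hat h/h_E-1|>c\,g_n^\gamma\big\}\ge\tfrac14.$$
*The infimum is over all selectors, including those that know $P_1,\dots,P_S$.*

*ii) Uniformly over $\mathcal M_L\times\mathcal N$, we have $\tilde h/h_E=1+O_p(g_n^\gamma)$.*

## 4. Examples

Take $\gamma=1$. Let each source have a centered law from one row of Table 1, with its own scale. The entries follow by integrating (2.3) for small $u$. For instance, a gamma law of shape $a$ has $\Delta^-(\tau)\asymp\tau^{1/a}$.

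**Table 1.** Order of the relative error of $\tilde h$

| Error laws | $J_i(u;1/n)$ | $g_n$ |
|---|---|---|
| normal, logistic, Laplace | $u^2$ | $\max\{N^{-1/7},n^{-1}\}$ |
| symmetric triangular | $u^2\log\min(n,u^{-2})$ | $\max\{(N\log n)^{-1/7},n^{-1}\}$ |
| gamma, fixed shape $1<a<2$ | $\min(u^a,u^2n^{2/a-1})$ | $\max\{N^{-1/(1+3a)},(Sn^{2/a})^{-1/7},n^{-1}\}$ |
| uniform, exponential | $\min(u,nu^2)$ | $\max\{N^{-1/4},(Sn^2)^{-1/7},n^{-1}\}$ |

In the last row the dominant term changes at $S\asymp n^{1/3}$ and again at $S\asymp n^5$.

The middle term is the cost of not knowing the laws. Suppose the errors are known to be uniform with known variances. We may then use $T(e)=\min_{i,j}(e_{ij}+\sqrt3\sigma_i)$ in Step 3. Its value at an array of errors is $O_p(1/(Sk))$. Lemma 1 below, with $B\asymp\min(N^{1/4},n)$, gives relative error $O_p(N^{-1/4}+n^{-1})$.

For example, let $S=n$ with uniform errors. The rate of GS evaluated at the total sample size is $n^{-2/7}$. The optimal rate with unknown laws is $n^{-3/7}$, whereas known laws allow $n^{-1/2}$.

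## 5. Conclusions

Under (2.1), the common local bandwidth can be estimated from any number of sources at a rate that adapts to each source's error law. For log-concave laws the optimal order is given by the trimmed information (2.3), subject to the design proviso of Theorem 3.

We prove no lower bound outside the log-concave class. The floor $n^{-\gamma}$ is shown to be necessary only when the designs coincide. The selector uses $\gamma$, and it searches a net of superpolynomial size. The results therefore establish what accuracy is attainable, and they make no claim about computation or small samples.

## 6. Appendix

Four lemmas precede the proofs of the theorems. The error bound in the first is similar in form to Theorem 3.1 of Jirak, Meister and Reiss (2014), which uses block extremes.

**Lemma 1**

*In Step 3, let $T$ be any fixed statistic that is nondecreasing in each entry and translation equivariant. Let $\|m\|_s\le\ell$ and $\beta=\ell B^{-s}$. Let $Z_b$ be the value of $T$ at the errors of cell $b$, and put $V=\max_bZ_b-\min_bZ_b$. For every $x_0$ in the window,*

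$$R\le V/2+\beta,\qquad |\hat\Pi''-m''(x_0)|\le32B^2(V+2\beta). \tag{6.1}$$

*For every real $x$,*

$$\Pr(V>8x+12\beta)\le2\Pr(R>x). \tag{6.2}$$

*Proof.* Let $\Pi_0$ be the Taylor quadratic of $m$ at $x_0$, so that $|m-\Pi_0|\le\beta$ on the window. Let $\bar Z$ be the midrange of the $Z_b$. Write $\Pi=\Pi_0+\bar Z+\Xi$, and let $\|\Xi\|$ be the supremum norm of the quadratic $\Xi$ on the window.

Markov's inequalities for polynomials give $|\Xi'|\le8B\|\Xi\|$ and $|\Xi''|\le16B^2\|\Xi\|$. Thus $\Xi$ changes by at most $\|\Xi\|/25$ over the length of a cell. If $z_b$ is the midpoint of cell $b$, monotonicity and equivariance give

$$\big|T_b(\Pi)-\{Z_b-\bar Z-\Xi(z_b)\}\big|\le\beta+\|\Xi\|/25. \tag{6.3}$$

Taking $\Xi=0$ bounds $R$. Also

$$\max_b|T_b(\Pi)|\ge\tfrac{23}{25}\|\Xi\|-V/2-\beta.$$

The left side is continuous in $\Pi$, so a minimizer exists. Every minimizer has $\|\hat\Xi\|\le2V+4\beta$. This proves (6.1).

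Applying (6.3) to $\hat\Pi$ in adjacent cells gives

$$|Z_{b+1}-Z_b|\le2R+2\beta+\tfrac3{25}\|\hat\Xi\|\le2R+V/4+3\beta.$$

Hence $V\le8R+12\beta$ whenever some adjacent difference is at least $V/2$.

The $Z_b$ are independent and identically distributed. Given their unordered values, their arrangement is uniformly random. Suppose $V>0$. At least 100 values lie on one closed side of $\bar Z$, say below it. The right neighbor of the largest value (its left neighbor if it comes last) is one of these with probability at least $100/199$. So $V\le8R+12\beta$ has conditional probability at least $1/2$. This is also true when $V=0$, and (6.2) follows. ∥

For a log-concave law with density $p$, distribution function $G$ and quantile function $q$, put

$$\phi(\tau)=p(q(\tau)),\qquad \eta(\tau)=\frac{\phi(\tau)}{\min(\tau,1-\tau)},\qquad J^\circ(u)=\int_{1/n}^{1-1/n}\min\{1,u^2\eta(\tau)^2\}\,d\tau.$$

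Since $\phi'=(p'/p)\circ q$ is nonincreasing, $\phi$ is positive and concave on $(0,1)$. Therefore $|\phi'|\le\eta$, the ratio $\phi(\tau)/\tau$ is nonincreasing, and

$$\min\{v/\tau,\,1-v\}\le\frac{\phi(v)}{\phi(\tau)}\le\max\{v/\tau,\,2\}\qquad(\tau\le\tfrac12,\ 0<v<1). \tag{6.4}$$

The reflected statements hold in the upper tail. Log-concave densities with mean 0 and variance 1 have a common exponential envelope (Kim and Samworth, 2016). Under (2.1) this gives

$$p(y)\le Ce^{-|y|/C}. \tag{6.5}$$

**Lemma 2**

*For a log-concave $P_i$ satisfying (2.1) and for large $n$,*

$$J_i(u;1/n)\asymp J^\circ(u)\le Cu.$$

*If $P'$ is a translate of $P_i$ by at most $u$, then $H^2(P_i,P')\le32\{J^\circ(u)+2/n\}$.*

*Proof.* By (6.4),

$$\Delta_i^-(\tau)=\int_\tau^{8\tau}\frac{dv}{\phi(v)}\asymp\frac1{\eta(\tau)}.$$

Also $\min(1,u^2\eta^2)$ changes by a bounded factor when $\tau\in(0,3/4]$ does. The order of its integral is therefore unchanged if the limits are multiplied by constants within this range, or if the integral is replaced by a dyadic sum. The upper tail is the same. This proves the equivalence. The bound $Cu$ follows from $\phi\le C$.

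Put $\bar\eta(y)=\eta(G(y))$. Inside the support, $|p'/p|\le\bar\eta$, and hence $|(1/\bar\eta)'|\le2$. Suppose $u\bar\eta(y)\le1/4$. Then $\bar\eta\le2\bar\eta(y)$ at interior points of the support within distance $u$ of $y$. The derivative of $\log\min(G,1-G)$ has absolute value $\bar\eta$, so no endpoint of the support lies within that distance.

It follows that $\sqrt{p(y')/p(y)}\ge1-u\bar\eta(y)$ for $|y'-y|\le u$. For every interior $y$ and such $y'$, therefore,

$$\big(\sqrt{p(y)}-\sqrt{p(y')}\big)_+^2\le16\,p(y)\min\{1,u^2\bar\eta(y)^2\}.$$

Integrate for the given shift and for its negative, and add. ∥

**Lemma 3**

*Let $S\le n^6$, and let $\tilde m$ be a fixed curve with $\|\tilde m-m\|_\infty\le w$. Take either $\tau_0=n^{-1}\log^2n$ with arbitrary laws, or $\tau_0=1/n$ with log-concave laws. There is a constant $C_\alpha$ such that the following holds for large $n$, provided $kJ(w;\tau_0)>C_\alpha$. With probability at least $1-\alpha$ over part 0, some choice of $r_0$ and $\vartheta$ satisfies*

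$$\Pr\{|T(\varepsilon)|>3w\mid\text{part }0\}\le\frac{C_\alpha}{kJ(w;\tau_0)}.$$

*Here $\varepsilon$ is a fresh array of $k$ errors from each source.*

*Proof.* Represent the errors as $q_i(U)$ with $U$ uniform. We describe the lower tail of one source. For the upper tail, reflect and use $1-U$. Constants in this proof may depend on $\alpha$.

Let $U_{(r)}$ be the uniform order statistics of part 0, and put $D_r=q_i(U_{(2r)})-q_i(U_{(r)})$. Since $|e_{(r)}-q_i(U_{(r)})|\le w$,

$$\tfrac17\min(1,w/D_r)\le a_r\le\min(1,w/D_r).$$

Define, with outer sums over all sources and both tails,

$$\Sigma_1=\sum\sum_ra_r^2\,(U_{(2r)}-U_{(r)}),\qquad \Sigma_2=\sum\sum_{r\le r'}a_ra_{r'}U_{(2r)}.$$

We claim that, for a suitable $r_0$ and with probability at least $1-\alpha$,

$$\Sigma_1\ge cJ(w;\tau_0),\qquad \Sigma_2\le C\Sigma_1. \tag{6.6}$$

Both cases use the following inequality for nonnegative numbers indexed by powers of two:

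$$\sum_{r\le r'}rb_rb_{r'}=\sum_{r\le r'}\sqrt{r/r'}\,(\sqrt r\,b_r)(\sqrt{r'}\,b_{r'})\le C\sum_rrb_r^2. \tag{6.7}$$

*Arbitrary laws.* Let $r_0$ be the least power of two that is at least $1.5\tau_0n'$. By Chernoff's bound, all the $U_{(j)}$ concerned lie in $[0.9j/n',1.1j/n']$, except with probability $O(n^7e^{-c\log^2n})$. On this event $\Sigma_1\asymp\sum\sum_r ra_r^2/n'$, and (6.7) gives $\Sigma_2\le C\Sigma_1$.

Each $\tau\in[\tau_0,1/16]$ has a rank $r$ with $1.5\tau\le r/n'<3\tau$. For this rank, $D_r\le\Delta_i^-(\tau)$. The values of $\tau$ assigned to $r$ have measure at most $r/n'$. Hence $J(w;\tau_0)\le C\Sigma_1$.

*Log-concave laws.* Take $r_0=16$. Write $\tau=r/n'$ and $b_r=\min\{1,w\eta(\tau)\}$. By the proof of Lemma 2, $\sum\sum_r\tau b_r^2\asymp J(w;1/n)$. Since $D_r=\int_{U_{(r)}}^{U_{(2r)}}dv/\phi(v)$, inequality (6.4) gives

$$a_r\le Y_rb_r,\qquad Y_r=\frac{2\tau+U_{(2r)}}{U_{(2r)}-U_{(r)}}.$$

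The denominator has the Beta$(r,n'+1-r)$ law. Because $r\ge16$, its moment of order $-8$ is at most $(2/\tau)^8$. Also $EU_{(2r)}^8\le C\tau^8$, so $EY_r^4\le C$. Hölder's inequality and (6.7) yield $E\Sigma_2\le CJ(w;1/n)$. Thus $\Sigma_2\le CJ(w;1/n)$ with probability at least $1-\alpha/2$.

The four variables

$$\frac{\tau}{U_{(r)}},\qquad\frac{\tau}{U_{(2r)}-U_{(r)}},\qquad\frac{U_{(2r)}}{\tau},\qquad\frac1{1-U_{(2r)}}$$

have bounded expectations. So they are all at most $C$ with probability at least $1-\alpha/4$. In that case (6.4) gives $D_r\le C/\eta(\tau)$, and the corresponding term of $\Sigma_1$ is at least $c\tau b_r^2$.

By Markov's inequality, the terms for which this fails carry more than half of $\sum\sum_r\tau b_r^2$ with probability at most $\alpha/2$. This completes the proof of (6.6).

*Concentration of $T$.* Condition on part 0 and assume (6.6). For a lower ramp $\chi$ of rank $r$ and a fresh error $\varepsilon=q_i(U)$, put

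$$\chi^\pm=\chi(\varepsilon\pm3w)\,\mathbf 1\{U\le U_{(2r)}\}.$$

If $U>U_{(2r)}$, then $\chi(\varepsilon+3w)=0\ge\chi(\varepsilon-3w)$. So in all cases

$$\chi(\varepsilon-3w)\le\chi^-\le\chi^+\le\chi(\varepsilon+3w).$$

If $U_{(r)}\le U\le U_{(2r)}$, the interval $[\varepsilon-w,\varepsilon+w]$ lies in the linear part of the ramp. Then $\chi^+-\chi^-\ge2a_r^2$. The same inequalities hold for upper ramps, with the reflected indicator.

Let $X^\pm$ be the sums of $\chi^\pm$ over all entries of the array and all their ramps. Then

$$EX^+-EX^-\ge2k\Sigma_1,\qquad \operatorname{Var}X^\pm\le4k\Sigma_2.$$

For $C_\alpha$ large enough, $k\Sigma_1\ge1$. So some integer $\vartheta$ lies between the two means at distance at least $k\Sigma_1/2$ from each. By Chebyshev's inequality, $X^-<\vartheta<X^+$ except with probability

$$\frac{32\Sigma_2}{k\Sigma_1^2}\le\frac{C_\alpha}{kJ(w;\tau_0)}<1.$$

In particular, $\vartheta$ is allowed in (3.2). When $X^-<\vartheta<X^+$ we have

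$$\sum_{i,j}\psi_i(\varepsilon_{ij}-3w)<\vartheta<\sum_{i,j}\psi_i(\varepsilon_{ij}+3w),$$

and so $|T(\varepsilon)|\le3w$. ∥

**Lemma 4**

*Let $P_i$ be log-concave and satisfy (2.1), let $u>0$, and let $n$ be large. There is a prior on the laws allowed for source $i$ in $\mathcal N$ with two properties.*

*i) Every law in its support has variance $\sigma_i^2+O(n^{-1}\log^2n)$.*

*ii) Let $\rho$ be the resulting mixture density of the $n_i$ errors. If $d\in\mathbb R^{n_i}$ has at most $\nu$ nonzero entries, each of absolute value at most $u$, then*
$$H^2\big(\rho,\rho(\cdot-d)\big)\le C\nu J_i(u;1/n).$$

*Proof.* Put $\phi_*=\phi(1/n)+\phi(1-1/n)$. If $un\phi_*>1$, then (6.4) gives $J^\circ(u)\ge c/n$. The point mass at $P_i$ then works, by Lemma 2 and subadditivity of $H^2$ over products.

Suppose $un\phi_*\le1$, and put $I=\int_{1/n}^{1-1/n}\eta^2$. On this range $\eta\le n\phi_*$, so $u^2I=J^\circ(u)$. Also $n\phi_*^2\le CI$ by (6.4), and $I\ge c$ because the central spacings are bounded. It is enough to obtain $H^2\le C|d|^2I$, where $|d|$ is the Euclidean norm.

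*The prior.* For $v=(v_1,v_2)\in[1/n,2/n]^2$, let $M_j$ be the integral of $y^jp(y)$ over $[q(v_1),q(1-v_2)]$. On that interval define

$$p_v(y)=\frac{p(y)(1+\lambda y)}{Z},\qquad \lambda=-\frac{M_1}{M_2},\qquad Z=M_0+\lambda M_1.$$

Set $p_v=0$ elsewhere. By (6.5), the endpoints are $O(\log n)$, $M_1=O(n^{-1}\log n)$ and $M_2=\sigma_i^2+O(n^{-1}\log^2n)$. Also $\partial M_j/\partial v_1=-q(v_1)^j$, and similarly for $v_2$. Hence

$$\lambda=O(n^{-1}\log n),\quad \nabla_v\lambda=O(\log n),\quad Z=1+O(1/n),\quad \nabla_vZ=O(1).$$

Thus $p_v/p=1+O(n^{-1}\log^2n)$ on the support of $p_v$. The density $p_v$ is log-concave, has mean zero, and satisfies i) and the moment bounds with $2\kappa$. Its squared Hellinger distance from $p$ is at most $4/n+o(1/n)$.

Let $nv_1$ and $nv_2$ be independent with density $2\sin^2(\pi z)$ on $[1,2]$. The joint density $\varpi$ of $v$ then satisfies $E|\nabla\log\varpi|^2\le Cn^2$.

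*The score of the mixture.* Put $A_1=G(\min_jy_j)$ and $A_2=1-G(\max_jy_j)$. Then

$$\rho(y)=\int_0^{A_1}\!\!\int_0^{A_2}\Lambda(y,v)\,dv_2\,dv_1,\qquad \Lambda(y,v)=\varpi(v)\prod_j\frac{p(y_j)(1+\lambda y_j)}{Z}.$$

This function is Lipschitz. It vanishes unless every $y_j$ lies in $[q(1/n),q(1-1/n)]$.

Let a dot denote differentiation in $y$ along $d$. Since $\Lambda$ vanishes when $v_1$ or $v_2$ is at most $1/n$, the boundary terms of $\dot\rho$ can be written as integrals of $\partial\Lambda/\partial v_1$ and $\partial\Lambda/\partial v_2$. Almost everywhere on $\{\rho>0\}$ this gives $\dot\rho/\rho=E(\Psi\mid y)$, where

$$\Psi=\sum_jd_j(\log p_v)'(y_j)+\dot A_1\Gamma_1+\dot A_2\Gamma_2,\qquad \Gamma_l=\frac{\partial\log\Lambda}{\partial v_l}.$$

Integrating the derivative of $\sqrt\rho$ along $d$ and using Jensen's inequality,

$$H^2\le\tfrac14\int_{\rho>0}\dot\rho^2/\rho\le\tfrac14E\Psi^2.$$

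Given $v$, the variables $(\log p_v)'(y_j)$ are independent with second moment at most $CI$. Their mean is the difference of the endpoint values of $p_v$, which is $O(\phi_*)$. The first term of $\Psi$ therefore has second moment at most $C|d|^2(I+n\phi_*^2)\le C|d|^2I$.

Next, $\dot A_1=d_{j^*}\phi(A_1)$, where $j^*$ is the index of the minimum. This index is uniform and independent of $v$ and the order statistics, so $Ed_{j^*}^2=|d|^2/n_i$. Moreover $\phi(A_1)\le nA_1\phi_*$, and

$$\Gamma_1=\frac{\partial\log\varpi}{\partial v_1}+\frac{\partial\lambda}{\partial v_1}\sum_j\frac{y_j}{1+\lambda y_j}-\frac{n_i}{Z}\frac{\partial Z}{\partial v_1}.$$

The sum here equals $\sum_jy_j+O(\log^3n)$, so its $L^4$ norm given $v$ is $O(\sqrt n)$. Also $E\{(nA_1)^4\mid v\}\le C$, because

$$\Pr(A_1>2/n+x\mid v)\le(1-x/2)^n\qquad(0\le x\le1).$$

Hence $E\{(nA_1)^2\Gamma_1^2\}\le Cn^2$, and

$$E(\dot A_1\Gamma_1)^2\le C|d|^2n\phi_*^2\le C|d|^2I.$$

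The last term of $\Psi$ is bounded in the same way. ∥

**Proof of Theorem 1**

i) We may assume that a candidate exists. Then $B\le n$ and $\alpha\ge n^{-1/2}$. The sum in (3.2) is at most $n^8$ in absolute value, so each $B$ has at most $3n^9e^{\alpha^2B}$ candidates.

Condition on part 0. For a given candidate, $V$ has the same law in every window of parts 1 and 2. Let $x^*$ be the least $x$ with $\Pr(V>8x+12\beta)\le8\alpha$. By (6.2), each window has $\Pr(R\ge x^*)\ge4\alpha$. The windows are independent, so Hoeffding's inequality gives

$$\Pr(\hat R<x^*)\le e^{-8\alpha^2B}.$$

Since $\alpha^2B\ge2\log n$, the sum of these bounds over all candidates is at most $3n^{-4}\le\alpha$.

Outside this exceptional event, the selected candidate has $\hat R\ge x^*$. Part 2 is independent of the selection. Its range $V$ in the window at $t$ therefore exceeds $8\hat R+12\beta$ with conditional probability at most $8\alpha$. When it does not, (6.1) gives $m''(t)\in I_\ell$.

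ii) and iii) Suppose first that $S>n^6$. By (2.4), the retained sources have $\bar g_n\le C/n$, while the full collection has $g_n\ge1/n$. It therefore suffices to treat $S\le n^6$.

Let $\tau_0$ be as in Lemma 3, and put $g=g(\tau_0)$. Fix $\ell\ge\max(L,4)$. Take $B=\lfloor1/(Ag)\rfloor$, where $A\ge1200\kappa$ is a constant. By (2.4), (3.1) and $g\ge1/n$, this $B$ is admissible for large $n$. Since $w\ge g^s$,

$$kJ(w;\tau_0)\ge\frac{A}{1200\kappa}\,ng\,J(g^s;\tau_0)\ge\frac{A}{1200\kappa}.$$

Choose $A$ so that the right side exceeds $200C_\alpha/\alpha$. Apply Lemma 3 to a net point within $w$ of $m$. With probability at least $1-\alpha$, some candidate determined by part 0 has $\Pr(V>6w\mid\text{part }0)\le\alpha$.

By (6.1) and Hoeffding's inequality, this candidate has $\hat R\le3w+\beta$, except with probability $e^{-2\alpha^2B}\le n^{-4}$. Its value of $\omega$ is then at most $C_\ell g^\gamma$, where $C_\ell$ depends also on $\ell$. The selected value of $\omega$ is no larger.

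By part i), with probability at least $1-18\alpha$ every $I_{\ell'}$ with $\ell'\ge\ell$ contains $m''(t)$. In that case $\hat\theta\in I_\ell$. Thus, for large $n$,

$$\Pr\{|\hat\theta-m''(t)|>2C_\ell g^\gamma\}\le19\cdot2^{-\ell}+n^{-4}.$$

Since $\ell$ can be arbitrarily large, both rates follow. ∥

**Proof of Theorem 2**

The summands of $\bar v_i$ are independent and nonnegative. They have means $\sigma_i^2+O(n^{-2})$ and bounded second moments. Hence $E(\bar v_i-\sigma_i^2)^2\le C/n$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives $\Pr(\bar v_i<\sigma_i^2/2)\le e^{-cn}$.

Outside this event, expand $1/\bar v_i$ about $\sigma_i^2$. On the event, use $1/\hat\sigma_i^2\le n$. This yields

$$|E\hat\sigma_i^{-2}-\sigma_i^{-2}|\le C/n,\qquad \operatorname{Var}\hat\sigma_i^{-2}\le C/n.$$

The sources are independent, so the estimate of $W$ has relative error $O_p(n^{-1}+N^{-1/2})$. Now use (2.2), Theorem 1, $|m''(t)|\ge1/L$ and $n^{-1}\le g_n^\gamma$. Together with (2.4), this proves i).

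For ii), Lemma 2 gives $1\le ng_nJ(g_n^s;1/n)\le CNg_n^{1+s}$. Hence

$$g_n^\gamma\ge cN^{-1/4}, \tag{6.8}$$

and the term $N^{-1/2}$ is negligible. ∥

**Proof of Theorem 3**

i) We use Le Cam's method with two mixtures. Write $g=g_n$ and $J(u)=J(u;1/n)$. Let $\chi$ be a smooth function with values in $[0,1]$, supported on $[-1,1]$ and equal to 1 near 0. For $|x_0-t|\le\zeta\le1$, put

$$m_0(x)=x^2/2,\qquad m_1(x)=m_0(x)+c_0\zeta^\gamma(x-x_0)^2\,\chi\big((x-t)/\zeta\big).$$

For a small fixed $c_0\le1$, both curves lie in $\mathcal M_2$. Their second derivatives at $t$ are $1$ and $1+2c_0\zeta^\gamma$.

Suppose $g=1/n$, so that the designs coincide. Take $\zeta=1/(5\kappa^2n)$. At most one design point is within $\zeta$ of $t$. Let $x_0$ be that point, or $t$ if there is none. With the error laws fixed at $P_i$, the two curves give identical distributions of the data.

Suppose instead that $g>1/n$. By continuity, $ngJ(g^s)=1$. Take $x_0=t$ and $\zeta=\epsilon g$, with $\epsilon\in(0,1)$ fixed. Draw the error laws independently from the priors of Lemma 4 with $u=\zeta^s$. Each source has at most $C\epsilon ng+1$ design points at which the curves differ. The two mixtures therefore satisfy

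$$H^2\le C(\epsilon ng+1)\,J(\epsilon^sg^s).$$

If $ng\ge1/\epsilon$, this is at most $2C\epsilon$. If $ng<1/\epsilon$, then $g^s=o(1/n)$, while all spacings in (2.3) are at least $c/n$ by (6.5). For large $n$ we then have

$$J(\epsilon^sg^s)=\epsilon^{2s}J(g^s)\le\epsilon^{2s},$$

and again $H^2\le2C\epsilon$. Choose $\epsilon$ so that $H\le1/2$.

In both cases $\zeta\asymp g$, and the total variation distance is at most $1/2$. So the two error probabilities of any test sum to at least $1/2$.

By Lemma 4 i) and independence, $W/EW=1+O_p(N^{-1/2})$ under the prior. By (6.8), this fluctuation is $o_p(g^\gamma)$. Thus, under $m_j$, we have $h_E=h_j\{1+o_p(g^\gamma)\}$ for nonrandom numbers satisfying

$$h_0/h_1=(1+2c_0\zeta^\gamma)^{2/5}\ge1+c'g^\gamma.$$

Given a selector, form a test by choosing the $h_j$ nearer to $\hat h$. If $c$ is small, this test is correct whenever $|\hat h/h_E-1|\le cg^\gamma$, apart from an event of probability $o(1)$ that does not depend on the selector. Under one of the two mixtures, the selector therefore fails with probability at least $1/4-o(1)$. Both priors are supported on $\mathcal N$, which proves i).

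ii) If $H^2(P_i,P_i')\le5/n$, the square roots of the two distribution functions differ by at most $\sqrt{5/n}$. Denote quantities computed from $P_i'$ by a tilde. For $C/n\le\tau\le1/16$,

$$\tilde q_i(\tau)\ge q_i(\tau/2),\qquad \tilde q_i(8\tau)\le q_i(9\tau).$$

By (6.4), $\tilde\Delta_i^-(\tau)\le C\Delta_i^-(\tau)$. The upper tail is the same. By the proof of Lemma 2, changing the trimming level from $1/n$ to $C/n$ does not change the order of $J_i$. Hence $\tilde J\ge cJ$, and so $\tilde g_n\le Cg_n$ throughout $\mathcal N$. Theorem 2 ii), with $2\kappa$ in place of $\kappa$, completes the proof. ∥

## References

Chichignoud, M. and Lederer, J. (2014), A Robust, Adaptive M-estimator for Pointwise Estimation in Heteroscedastic Regression, *Bernoulli 20*, 1560-1599.

Compton, S. and Schramm, T. (2026), Algorithms for Adaptive and Heteroskedastic Linear Regression at the Computational Threshold, arXiv:2608.18402.

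Compton, S. and Valiant, G. (2025), Attainability of Two-Point Testing Rates for Finite-Sample Location Estimation, arXiv:2502.05730.

Gerard, P.D. and Schucany, W.R., *Nonparametric Regression from Independent Sources*, Technical Report SMU/DS/TR-275, Southern Methodist University.

Guerre, E. and Wang, Y. (2026), Aggregating Many Estimators Using Estimated Weights, arXiv:2609.19415.

Hall, P. (1993), On Plug-in Rules for Local Smoothing of Density Estimators, *The Annals of Statistics 21*, 694-710.

Hall, P. and Van Keilegom, I. (2009), Nonparametric "Regression" When Errors Are Positioned at End-points, *Bernoulli 15*, 614-633.

Jirak, M., Meister, A., and Reiss, M. (2014), Adaptive Function Estimation in Nonparametric Regression with One-sided Errors, *The Annals of Statistics 42*, 1970-2002.

Kim, A.K.H. and Samworth, R.J. (2016), Global Rates of Convergence in Log-concave Density Estimation, *The Annals of Statistics 44*, 2756-2779.

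Lepski, O.V. (1990), On a Problem of Adaptive Estimation in Gaussian White Noise, *Theory of Probability and Its Applications 35*, 454-466.

Müller, H.G. and Stadtmüller, U. (1987), Variable Bandwidth Kernel Estimators of Regression Curves, *The Annals of Statistics 15*, 182-201.

Neyman, J. and Scott, E.L. (1948), Consistent Estimates Based on Partially Consistent Observations, *Econometrica 16*, 1-32.

Schucany, W.R. (1995), Adaptive Bandwidth Choice for Kernel Regression, *Journal of the American Statistical Association 90*, 535-540.

Stone, C.J. (1980), Optimal Rates of Convergence for Nonparametric Estimators, *The Annals of Statistics 8*, 1348-1360.

van der Vaart, A.W. and Wellner, J.A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Wang, Q. and Gao, C. (2026), Instance-Optimal Adaptive Location Estimation via Multiscale Mid-Summaries, arXiv:2609.20749.

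Young, E.H., Shah, R.D., and Samworth, R.J. (2026), Outrigger Local Polynomial Regression, arXiv:2603.11282.
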